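# Cluster First, Choose Models Later: The Price of Model-Oblivious Contexts in Budgeted LLM Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-based LLM routers group queries before any model is evaluated and before the budget is set. Existing guarantees either assume that each model behaves identically across a cluster or charge for all the variation inside it. We determine what this order of operations costs, for every query distribution and every convex class of model profiles. Suppose that each model pool and budget admit their own $J$-cluster router with loss $\varepsilon$. We prove that a single clustering with $O(J\log(1/\varepsilon))$ clusters then has loss $O(\varepsilon\log J)$ for all pools and budgets. It is computed without model responses, by rounding a convex program. We also show that a growing factor is unavoidable: keeping the loss within a factor $n$ takes $J^{1+\Theta(1/n)}$ clusters in the worst case, apart from a factor depending only on the accuracy. As a consequence, we bound the regret of cluster-based routing against the best unclustered policy under a hard workload budget.

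## 1 Introduction

Serving every query with the strongest LLM is expensive, so a router spreads a workload budget across a pool of models. WISERouter [1] does this in two stages. It clusters query embeddings by K-means, and then solves a constrained bandit problem whose contexts are the clusters. The first stage uses no model responses and no budget, so its output can be reused when models or prices change. UniRoute [2] relies on the same feature to serve unseen models. The theory of this first stage has two gaps.

First, *the benchmark depends on the clustering*. The analysis in [1] assumes that mean rewards and costs are constant on clusters, and it competes with an oracle that sees only the cluster. Reward lost in clustering is not counted.

Second, *known bounds measure prediction error rather than routing error*. They charge for variation within a cluster [2, 3]. That variation is harmless if one model is best throughout the cluster. A designer who knows the pool can exploit this by clustering along decision boundaries, but those boundaries move with the pool and the budget.

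We therefore ask: *(1) How much is lost by clustering before the models and the budget are known? (2) Can a nearly best such clustering be computed from the queries alone?*

Our contributions are: (i) We prove that, on every instance, clustering first costs only logarithmic factors, and we give an algorithm that achieves this (Theorem 5.3). (ii) We prove a matching lower bound on the trade-off between extra clusters and extra loss. With polylogarithmically many times more clusters, the worst-case loss factor has order $\log J/\log\log J$ (Theorem 5.4 and Corollary 5.5). (iii) We derive end-to-end regret without the homogeneity assumption, and show that exact K-means can be quadratically worse than our clustering (Theorem 5.6 and Proposition 5.7).

## 2 Related Work

**Cluster-Based Routing.** Jitkrittum et al. [2] bound excess risk by the discrepancy between per-query and per-cluster errors. Askin et al. [3] bound it by a Lipschitz constant times the mean distance to a centroid. Neither bound compares with the best clustering. Once contexts are fixed, constrained bandit methods apply [4, 5], and our online stage is the standard optimistic LP of [5].

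**Compression for Unknown Decisions.** Comparing signals over all decision problems goes back to Blackwell [6] and Le Cam [7]. Preserving every Bayes risk exactly requires sufficiency (see [8]). Quantizers that approximately preserve one criterion, mutual information, are studied in [9]. We know of no earlier theorem that compares task-oblivious with task-specific quantization on every instance.

**Techniques.** Our relaxation borrows the constraints of the $k$-median LP [10]. The rounding uses the entropy-increment method for random walks [11], the idea of minorizing a Markov kernel by product measures [12], and sampling in the style of Wyner's soft covering [13]. The lower bound uses high girth, as lower bounds for spanners do [14]. The smooth example adapts Dudley's approximation of convex bodies [15].

## 3 Preliminaries

### 3.1 Budgeted Routing on Clusters

Queries are drawn from a known distribution $\mu$ with finite support $\mathcal X$. No bound on loss or cluster count depends on $|\mathcal X|$. We write $\mu f=\sum_x\mu(x)f(x)$, and logarithms are natural.

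Prior knowledge about models is a convex class $\mathcal H$ of functions $\mathcal X\to[0,1]$ that contains the constants $0$ and $1$. Examples are linear, kernel and smooth functions of an embedding. A *pool* is any finite set of models whose mean rewards $u_k$ and mean costs $c_k$ satisfy $u_k,\,1-c_k\in\mathcal H$. A null action with $u_0=c_0=0$ is always available.

A *clustering* assigns query $x$ to cluster $j$ with probability $\sigma(j\mid x)$. Let $U(\rho)$ be the best expected reward of a randomized policy that sees the query and has expected cost at most $\rho$. Let $U_\sigma(\rho)$ be the same value for policies that see only the cluster. The *loss* of $\sigma$ on a pool and budget is the least $\varepsilon\ge0$ such that
$$U_\sigma(\rho+\varepsilon)\ge U(\rho)-\varepsilon .$$

### 3.2 Oblivious and Tailored Clustering

A *score* is a function $s=h-p$ with $h\in\mathcal H$ and $p\in\mathbb R$. A *menu* $F$ is a nonempty finite set of scores, with envelope $f=\max_{s\in F}s$. Define
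$$\operatorname{gap}(\sigma,F)=\mu f-\sum_j\max_{s\in F}\sum_x\mu(x)\sigma(j\mid x)s(x),\qquad \Delta(\sigma)=\sup_F\operatorname{gap}(\sigma,F).$$

**Lemma 3.1 (Budgets reduce to menus).**

1. The loss of $\sigma$ on any pool and budget is at most $\Delta(\sigma)$. For $\rho>0$, also $U(\rho)-U_\sigma(\rho)\le(1+1/\rho)\Delta(\sigma)$.
2. For each menu $F$ there are a pool and a budget on which every $\sigma$ has loss at least $\operatorname{gap}(\sigma,F)/2$.

With $\sigma$ ranging over clusterings with at most $J$ clusters, we compare
$$\Delta_J=\inf_\sigma\sup_F\operatorname{gap}(\sigma,F)\quad\text{(oblivious)},\qquad \delta_J=\sup_F\min_\sigma\operatorname{gap}(\sigma,F)\quad\text{(tailored)}.$$
Clearly $\delta_J\le\Delta_J$. If each pool and budget admit a $J$-clustering with loss $\varepsilon$, then $\delta_J\le2\varepsilon$ by Lemma 3.1.

The inner minimum in $\delta_J$ is the decrease in $\mu f$ when $F$ is pruned to its best $J$ scores. Indeed, $J$ clusters use at most $J$ scores, and each query can be assigned to the best of them.

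For a menu $F$, let $s_v$ be a best score at $v$, and put $\ell(z,v)=f(z)-s_v(z)$. Every score has oscillation at most $1$ and $s_z(v)\le s_v(v)$, so $0\le\ell\le2$.

## 4 Our Method

Fix an integer $J\ge2$ and an accuracy $\eta\in(0,1/2]$. We compute a fractional assignment of queries to representative queries (Section 4.1), and then round a power of it (Section 4.2).

### 4.1 Convex Relaxation

Over stochastic matrices $A$ on $\mathcal X$, solve
$$(\mathrm{CP}_J)\qquad r_J=\min_A\ \sum_x\sup_{h\in\mathcal H}\sum_y\mu(y)A(y,x)\big(h(x)-h(y)\big)$$
$$\text{s.t.}\qquad \sum_x\max_yA(y,x)\le J,\qquad \mu A=\mu .$$

The choice $A(y,x)=\mu(x)$ is feasible. Unlike $k$-median, the objective asks only that the *average* of the queries assigned to $x$ resemble $x$. The constraint $\mu A=\mu$ lets us iterate the assignment.

Evaluating the objective requires only linear optimization over $\mathcal H$. For linear profiles of an embedding $g$, it is proportional to $\sum_x\|\sum_y\mu(y)A(y,x)(g(x)-g(y))\|_2$, which gives a second-order cone program.

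### 4.2 Rounding

Let $A$ solve $\mathrm{CP}_J$. Choose $o_x\ge\max_yA(y,x)$ with $\sum_xo_x=J$, and put $\nu_t=(o/J)A^{t-1}$. Stationarity gives $o\ge\mu$, so $\nu_t>0$. For parameters $n\in\mathbb N$ and $\Lambda\ge2$, set $m=n+2$. For $1\le t\le n$ define
$$q_{t,x}(w)=\frac{\nu_t(w)A(w,x)}{\nu_{t+1}(x)},\qquad q^z_{t,x}(w)=\frac{A^t(z,w)A(w,x)}{A^{t+1}(z,x)},$$
$$G_{t,x,v}=\{w:\ \Lambda A^{m-t}(w,v)\ge A^{m-t-1}(x,v)\}.$$

Draw $t$ uniformly from $\{1,\dots,n\}$ and, independently, $x\sim o/J$. Put
$$a^0(z)=J A^{t+1}(z,x)/o_x,\qquad b^0(v)=A^{m-t-1}(x,v).$$
Two samplers turn this into a pair $(a,b)$. In both, $a(z)=0$ when $A^{t+1}(z,x)=0$.

- **Sampler I.** Take $n=\lceil200\log J\rceil$, $\Lambda=2$ and $\Gamma=8J$. Set
$$a(z)=a^0(z)\,\mathbf 1\{\mathrm{TV}(q^z_{t,x},q_{t,x})\le\tfrac14\},\qquad b(v)=b^0(v)\,\mathbf 1\{q_{t,x}(G_{t,x,v})\ge\tfrac12\}.$$
- **Sampler II.** Take any $n\ge1$, $\Lambda=e^4J^{4/n}$ and $\Gamma=\Lambda^2J/\eta$. Draw $w\sim q_{t,x}$, put $L(z)=q^z_{t,x}(w)/q_{t,x}(w)$, and set
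$$a(z)=a^0(z)L(z)\,\mathbf 1\{L(z)\le\Lambda\},\qquad b(v)=b^0(v)\,\mathbf 1\{w\in G_{t,x,v}\}.$$

Write $|b|=\sum_vb(v)$.

**Algorithm 1 (Oblivious clustering).**

1. Solve $\mathrm{CP}_J$.
2. Draw $M=\lceil16\Gamma\log(1/\eta)\rceil$ independent pairs $(a_j,b_j)$. Put $Q(z,v)=\frac1M\sum_ja_j(z)b_j(v)$ and $\omega(z)=\sum_vQ(z,v)$.
3. Compute $\xi=2\mu\{\omega<\frac14\}+8\sum_{z,v}\mu(z)\big(Q(z,v)-2A^m(z,v)\big)_+$. If $\xi>36\eta$, return to step 2.
4. If $\omega(z)\ge\frac14$, set $\sigma(j\mid z)=a_j(z)|b_j|/(M\omega(z))$. Otherwise send $z$ to cluster 1.

One pass through steps 2–4 takes a number of arithmetic operations polynomial in $|\mathcal X|$, $n$ and $M$.

### 4.3 Online Routing

Queries now arrive i.i.d. for $T\ge2$ rounds. There are $K$ unknown models and a hard budget $\rho T$, where $0<\rho\le1$. The chosen model returns a reward and a cost in $[0,1]$, whose law depends only on the query and the model.

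Let $N_{jk}$ count the calls of model $k$ in cluster $j$, and put $e_{jk}=\sqrt{\log(4MKT)/\max(1,N_{jk})}$. In each round the router raises empirical rewards and lowers empirical costs by $e_{jk}$, clipping them to $[0,1]$. It solves the cluster-level LP at budget $\rho$ and samples an action from the solution. Once less than one unit of budget remains, it plays only the null action.

## 5 Loss and Regret Analysis

**The relaxation.** The value $r_J$ is a lower bound even for tailored clustering, and errors grow only linearly when $A$ is iterated.

**Lemma 5.1.** We have $r_J\le\delta_J$. For every menu and every $m\ge1$,
$$\sum_{z,v}\mu(z)A^m(z,v)\,\ell(z,v)\le m\,r_J .$$

**Product kernels below $A^m$.** Since $\ell\ge0$, any kernel dominated by a constant times $A^m$ inherits this bound up to that constant, for all menus at once. No union bound over menus is needed. A sum of $M$ product kernels describes an $M$-cluster router, so we look for product kernels below $A^m$.

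**Lemma 5.2.** For either sampler and every $z$:

1. $\mathbb E\,a(z)b(v)\le A^m(z,v)$ for all $v$.
2. $a(z)|b|\le\Gamma$ always, and $\mathbb E\,a(z)|b|\ge\frac12$.
3. $\mathbb E\sum_va(z)b(v)\,\mathbf 1\{a(z)b(v)>\Gamma A^m(z,v)\}\le\eta$.

**Theorem 5.3 (Clustering first is nearly free).** For every $\mu$ and $\mathcal H$, Algorithm 1 makes at most two passes in expectation.

1. With Sampler I, it uses $\lceil128J\log(1/\eta)\rceil$ clusters and
$$\Delta(\sigma)\le8\big(\lceil200\log J\rceil+2\big)\,r_J+36\eta .$$
2. With Sampler II, it uses $O\big(J^{1+8/n}\eta^{-1}\log(1/\eta)\big)$ clusters and
$$\Delta(\sigma)\le8(n+2)\,r_J+36\eta .$$

Here $r_J\le\delta_J\le\Delta_J$, and all constants are absolute.

Part 1 with $\eta=\varepsilon\le1/2$, together with Lemma 3.1, gives the claim in the abstract. The theorem is also a bicriteria approximation for the best oblivious clustering, with $r_J$ as a computable certificate.

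It applies beyond routing. Let $\mathcal H$ consist of the posterior means of $[0,1]$-valued functions of a hidden state. Then menus are, up to scaling, finite Bayesian decision problems. If $J$ signals nearly suffice for each problem separately, one slightly larger signal nearly suffices for all of them.

**The trade-off is tight.** One might hope for constant factors in both the loss and the cluster count. This is impossible, regardless of computation.

**Theorem 5.4 (Lower bound).** Let $n\ge2$ and $D\ge(96n^3)^2$ be integers. There are an instance $(\mu,\mathcal H)$ and an integer $J\in[D^n,D^{4n}]$ such that
$$\delta_J\le3/n,\qquad\text{but}\qquad\Delta_M\ge1/4\ \text{ for all }M\le J\sqrt D .$$
In particular, $J^{1+1/(8n)}$ oblivious clusters can lose a factor $n/12$ against $J$ tailored clusters.

**Corollary 5.5.** Fix $c\ge3$. Let $\alpha(J)$ be the least factor such that
$$\Delta_{\lfloor J\log^cJ\rfloor}\le\alpha(J)\,\delta_J+36/\log J$$
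on every instance. Then $\alpha(J)=O(\log J/\log\log J)$, and $\alpha(J)=\Omega_c(\log J/\log\log J)$ for infinitely many $J$.

**End-to-end regret.** The value $TU(\rho)$ bounds the expected reward of every policy that meets the budget in expectation, including policies that see the full query. This is the usual LP bound (see [1]), with each query as its own context.

**Theorem 5.6.** Use Sampler I with $\eta=1/T$, followed by the router of Section 4.3. The budget is never exceeded. For every pool of $K$ models, the expected regret against $TU(\rho)$ is
$$O\Big(\rho^{-1}\big(T\,r_J\log J+\sqrt{JKT}\,\log(JKT)\big)\Big).$$

The bound can be minimized over $J$ before any model is called.

**Comparison with K-means.** Let $\mathcal X$ lie in a Euclidean unit ball of any dimension. Let $\mathcal H$ consist of the $[0,1]$-valued functions on that ball whose gradients are bounded by $1$ and are $1$-Lipschitz.

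**Proposition 5.7.**

1. Suppose that $\phi$ maps the unit ball of $\mathbb R^d$ into that ball and that its image contains $\mathcal X$. If $\|\nabla\phi\|\le1$ and $\nabla\phi$ is $\kappa$-Lipschitz, then $\delta_J\le81(1+\kappa)J^{-2/d}$ for every $\mu$.
2. For each $d$ and arbitrarily large $J$, there is an instance on which the optimal K-means partition into $J$ clusters has $\Delta(\sigma)\ge J^{-1/d}/(8\sqrt d)$. On it, Algorithm 1 achieves $\tilde O(J^{-2/d})$ with at most $J$ clusters.

The algorithm does not need to know $\phi$ or $d$. In case 1, for fixed $\rho,\kappa$ and $T\ge K$, the regret is $\tilde O(K^{2/(d+4)}T^{(d+2)/(d+4)})$. This exponent of $T$ is the known minimax exponent for twice-smooth contextual bandits without a margin condition [16]. Here it is reached with per-cluster averages alone.

## 6 Conclusions and Limitations

Clustering before the models are known costs a factor that grows with $J$, but only logarithmically. A convex program over unlabeled queries finds such a clustering and certifies its quality.

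*Limitations.* Both $\delta_J$ and $\Delta_J$ are worst cases over pools of arbitrary size. We do not claim to compete with tailoring pool by pool. Our clusterings are randomized, $\mu$ and $\mathcal H$ are given, and the running time depends on $|\mathcal X|$. We do not know whether the dependence on $\eta$ is necessary. The constants are not optimized, and we report no experiments.

## Appendix A. Proofs of Lemmas 3.1 and 5.1

**Lemma 3.1, part 1.** LP duality gives
$$U_\sigma(\rho)=\min_{\lambda\ge0}\Big\{\lambda\rho+\sum_j\max_k\sum_x\mu(x)\sigma(j\mid x)(u_k-\lambda c_k)(x)\Big\}.\tag{1}$$
By convexity of $\mathcal H$, the functions $(u_k-\lambda c_k)/(1+\lambda)$ form a menu. Writing $\Delta=\Delta(\sigma)$, we obtain
$$U(\rho)\le\lambda\rho+\mu\max_k(u_k-\lambda c_k)\le\Delta+\lambda(\rho+\Delta)+\sum_j\max_k\sum_x\mu(x)\sigma(j\mid x)(u_k-\lambda c_k)(x).$$
Minimizing over $\lambda$ gives $U(\rho)\le\Delta+U_\sigma(\rho+\Delta)$. Since $U_\sigma$ is concave with values in $[0,1]$, we also have $U_\sigma(\rho+\Delta)\le U_\sigma(\rho)+\Delta/\rho$.

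**Lemma 3.1, part 2.** Write $F=\{h_k-p_k\}$. Shift all scores so that $\min_kp_k=0$. Discard the scores with $p_k>1$, which are pointwise dominated. Neither step changes the gap.

Take $u_k=h_k$ and $c_k\equiv p_k$. The null action is dominated by the free model. Let $\rho$ be the expected cost of choosing a best score at each query. Then $U(\rho)\ge\rho+\mu f$, while (1) with $\lambda=1$ gives
$$U_\sigma(\rho+\varepsilon)\le\rho+\varepsilon+\mu f-\operatorname{gap}(\sigma,F).$$
So loss $\varepsilon$ forces $2\varepsilon\ge\operatorname{gap}(\sigma,F)$. ∎

**Lemma 5.1, first claim.** Let $A$ range over the compact convex set of stochastic matrices with $\sum_x\max_yA(y,x)\le J$, without imposing stationarity. For an arbitrary family of scores $(g_x)_{x\in\mathcal X}$, put
$$\Phi(A,g)=\sum_x\mu(x)g_x(x)-\sum_{y,x}\mu(y)A(y,x)g_x(y).$$
Each $g_x$ may be shifted by any constant. Hence $\sup_g\Phi=\infty$ unless $\mu A=\mu$, in which case the supremum is the objective of $\mathrm{CP}_J$. The function $\Phi$ is affine in each argument, so Sion's minimax theorem gives $r_J=\sup_g\min_A\Phi$.

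Given $g$, prune the menu $\{g_x\}$ optimally to an index set $I$ with $|I|\le J$. Let $A$ send each $y$ to an $x\in I$ that maximizes $g_x(y)$. This $A$ is admissible, and
$$\Phi(A,g)\le\mu\max_xg_x-\mu\max_{x\in I}g_x\le\delta_J.$$

**Lemma 5.1, second claim.** Let $X_0,\dots,X_m$ be the stationary chain with kernel $A$. Fix $t<m$. The function $\bar s_x=\mathbb E[s_{X_m}\mid X_{t+1}=x]$ is a score, by convexity. The Markov property gives
$$\mathbb E\big[s_{X_m}(X_{t+1})-s_{X_m}(X_t)\big]=\sum_{x,y}\mu(y)A(y,x)\big(\bar s_x(x)-\bar s_x(y)\big)\le r_J .$$
Sum over $t$, and use $\mathbb E\,s_{X_m}(X_m)=\mu f=\mathbb Ef(X_0)$. ∎

## Appendix B. Proof of Lemma 5.2

Fix $z$. Let $\mathbb P_z$ govern the chain $X_0=z,X_1,\dots,X_m$ with kernel $A$, together with an independent uniform $t\in\{1,\dots,n\}$. Put
$$W=X_t,\qquad X=X_{t+1},\qquad V=X_m.$$
Given $(t,X)$, the variables $W$ and $V$ are independent, with laws $q^z_{t,X}$ and $A^{m-t-1}(X,\cdot)$.

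**Two entropy bounds.** Define
$$L_1=\frac{q^z_{t,X}(W)}{q_{t,X}(W)}=\frac{A^t(z,W)/\nu_t(W)}{A^{t+1}(z,X)/\nu_{t+1}(X)},\qquad L_2=\frac{A^{m-t-1}(X,V)}{A^{m-t}(W,V)}.$$
Both logarithms telescope when averaged over $t$. Since $A(z,\cdot)\le J\nu_1$,
$$n\,\mathbb E_z\log L_1=\mathrm{KL}\big(A(z,\cdot)\,\|\,\nu_1\big)-\mathrm{KL}\big(A^{n+1}(z,\cdot)\,\|\,\nu_{n+1}\big)\le\log J .\tag{2}$$
By Jensen's inequality,
$$n\,\mathbb E_z\log L_2=\mathbb E_z\log\frac{A(X_{m-1},V)}{A^{m-1}(X_1,V)}\le\log\mathbb E_z\frac{o_V}{A^{m-1}(X_1,V)}\le\log J .\tag{3}$$

Each $\mathbb E_z\log L_i$ is an expected conditional KL divergence. With $\tau=\sqrt{\log J/(2n)}$, Pinsker's and Jensen's inequalities therefore give
$$\mathbb E_z\mathrm{TV}(q^z_{t,X},q_{t,X})\le\tau,\qquad \mathbb E_z\mathrm{TV}\big(A^{m-t-1}(X,\cdot),A^{m-t}(W,\cdot)\big)\le\tau .\tag{4}$$

**A pointwise bound.** Because $A(w,x)\le o_x$,
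$$A^m(z,v)\ge\sum_{w\in G_{t,x,v}}A^t(z,w)\frac{A(w,x)}{o_x}A^{m-t}(w,v)\ge\frac{q^z_{t,x}(G_{t,x,v})}{\Lambda J}\,a^0(z)\,b^0(v).\tag{5}$$

**Change of measure.** Weighting the sampler's law of $(t,x)$ by $a^0(z)b^0(v)$ gives exactly the $\mathbb P_z$-law of $(t,X,V)$. For Sampler II, weighting the law of $(t,x,w)$ by $a^0(z)L(z)b^0(v)$ gives the $\mathbb P_z$-law of $(t,X,W,V)$.

Thus $\mathbb E\,a(z)b(v)$ is the $\mathbb P_z$-probability that $V=v$ and that both indicators of the sampler equal $1$. This proves part 1. Also $a^0\le J$ and $|b|\le1$, so $a(z)|b|\le\Lambda J\le\Gamma$.

**Sampler I.** If $a(z)b(v)>0$, then $q^z_{t,x}(G_{t,x,v})\ge\frac12-\frac14$. By (5), $a(z)b(v)\le8JA^m(z,v)$. So the sum in part 3 vanishes.

The first indicator fails with $\mathbb P_z$-probability at most $4\tau$, by (4).

For any distributions $P$ and $P'$, we have $P\{P'<P/2\}\le2\,\mathrm{TV}(P,P')$. Conditional independence and (4) then give
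$$\mathbb E_z\,q^z_{t,X}(G^c_{t,X,V})=\mathbb P_z(W\notin G_{t,X,V})\le2\tau .$$
Using (4) again, $\mathbb E_z\,q_{t,X}(G^c_{t,X,V})\le3\tau$. So the second indicator fails with probability at most $6\tau$. Since $\tau\le1/20$, both indicators equal $1$ with probability at least $1/2$. This proves part 2.

**Sampler II.** The indicators are those of the events $L_1\le\Lambda$ and $L_2\le\Lambda$. Each $L_i$ is a conditional likelihood ratio, so $\mathbb E_z(\log L_i)_-\le\mathbb E_zL_i^{-1}\le1$. By (2), (3) and Markov's inequality,
$$\mathbb P_z(L_i>\Lambda)\le\frac{1+(\log J)/n}{\log\Lambda}=\frac14 .$$
This proves part 2.

If $q^z_{t,x}(G_{t,x,v})\ge\eta$, then (5) gives $a(z)b(v)\le\Lambda a^0(z)b^0(v)\le\Gamma A^m(z,v)$. Hence the expectation in part 3 is at most
$$\mathbb P_z\big(W\in G_{t,X,V},\ q^z_{t,X}(G_{t,X,V})<\eta\big).$$
This is at most $\eta$, because $W$ has law $q^z_{t,X}$ given $(t,X,V)$. ∎

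## Appendix C. Proof of Theorem 5.3

**Each pass succeeds with probability at least $1/2$.** Put $\theta=M/\Gamma\ge16\log(1/\eta)>1$. The variables $a_j(z)|b_j|/\Gamma$ are independent, lie in $[0,1]$, and have total mean at least $\theta/2$. Chernoff's bound gives
$$\mathbb P(\omega(z)<\tfrac14)\le e^{-\theta/16}\le\eta.$$

Now fix $(z,v)$. If $A^m(z,v)=0$, then $Q(z,v)=0$ almost surely. Otherwise, let $Y A^m(z,v)$ be the contribution to $Q(z,v)$ of the terms with $a_j(z)b_j(v)\le\Gamma A^m(z,v)$. Then $\theta Y$ is a sum of independent $[0,1]$ variables with total mean at most $\theta$. Therefore
$$\mathbb E(Y-2)_+\le\mathbb Ee^{\theta(Y-2)}\le e^{(e-3)\theta}\le\eta .$$
By Lemma 5.2(3), the remaining terms have expected total at most $\eta$ when summed over $v$. Hence
$$\mathbb E\sum_v\big(Q(z,v)-2A^m(z,v)\big)_+\le2\eta.$$
It follows that $\mathbb E\xi\le18\eta$, and Markov's inequality gives $\mathbb P(\xi\le36\eta)\ge1/2$.

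**An accepted sample serves every menu.** Fix a menu. Let cluster $j$ use the score $s_v$ with $v\sim b_j/|b_j|$, or any $s_v$ if $b_j=0$. The best score for that cluster does at least as well. Using $0\le\ell\le2$,
$$\begin{aligned}\operatorname{gap}(\sigma,F)&\le2\mu\{\omega<\tfrac14\}+4\sum_{z,v}\mu(z)Q(z,v)\ell(z,v)\\&\le\xi+8\sum_{z,v}\mu(z)A^m(z,v)\ell(z,v)\\&\le36\eta+8m\,r_J .\end{aligned}$$
The last step is Lemma 5.1. Substituting each sampler's $m$ and $\Gamma$ completes the proof. ∎

## Appendix D. Proofs of Theorem 5.4 and Corollary 5.5

**The instance.** Erdős and Sachs [17] proved that, for $D,g\ge3$, there is a $D$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(D-1)^i$ vertices. Take $g=4n+1$. By that bound and the girth, the number $N$ of vertices satisfies
$$D(D-1)^{2n-1}\le N\le D^{4n}.$$
Let $\mu$ be uniform on the vertices and let $P$ be the simple random walk. Put
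$$\mathcal H=\{h:\mathcal X\to[0,1]:\ \|h-Ph\|_\infty\le1/n\},\qquad J=\lceil(N/D)\log n\rceil .$$
Then $D^n\le J\le Nn/D\le D^{4n}$. Also $J\sqrt D\le Nn/\sqrt D\le N/(96n^2)$.

**Tailored clusterings are good.** Given a menu, sample $J$ independent uniform vertices $x$ and keep their scores $s_x$. Serve each query $y$ with the score of its first sampled neighbor. When such a neighbor exists, it is uniform among the neighbors of $y$. None exists with probability at most $e^{-JD/N}\le1/n$, and then any kept score loses at most $2$.

For a uniform directed edge $(x,y)$,
$$\mathbb E\,\ell(y,x)=\mathbb E\big[s_x(x)-(Ps_x)(x)\big]\le1/n .$$
Hence $\delta_J\le3/n$.

**Hubs.** Fix any clustering with $M\le N/(96n^2)$ clusters. Let $\mu_j$ be the law of the query given cluster $j$, ignoring clusters of mass zero.

Call a path *short* if its length is at most $2n$, allowing length zero. By the girth, two vertices are joined by at most one short path. Call $x$ a *hub* of cluster $j$ if, with probability at least $1/8$, two independent draws from $\mu_j$ are joined by a short path containing $x$.

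A short path has at most $2n+1$ vertices, so each cluster has at most $8(2n+1)\le24n$ hubs. The set $R$ of all hubs thus satisfies $|R|\le24nM\le N/(4n)$.

Let $\mathcal T_y$ be the set of vertices reachable from $y$ by a path of length at most $n-1$ that avoids $R$. It is empty if $y\in R$, and otherwise it induces a tree. We claim that
$$\mu_j(\mathcal T_y)<1/2\quad\text{for all }j\text{ and }y.\tag{6}$$
Suppose not. Choose a weighted centroid $x$ of $\mathcal T_y$, that is, a vertex whose removal leaves components of mass at most $\mu_j(\mathcal T_y)/2$. Two draws from $\mu_j$ both lie in $\mathcal T_y$ with probability at least $1/4$. Given this, the tree path between them is short, and it contains $x$ with probability at least $1/2$. So $x$ is a hub, which contradicts $x\in\mathcal T_y$.

**A menu that defeats the clustering.** Let $\tau_y\ge0$ be the first time the walk is outside $\mathcal T_y$. Define
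$$h_y(x)=\tfrac1n\,\mathbb E_x\min(\tau_y,n).$$
We check that $h_y\in\mathcal H$.

- For $x\in\mathcal T_y$, conditioning on the first step gives $0\le h_y(x)-Ph_y(x)\le1/n$.
- For $x\notin\mathcal T_y$, we have $h_y(x)=0$. By the girth, $x$ has at most one neighbor in $\mathcal T_y$, so $Ph_y(x)\le1/D\le1/n$.

Take $F=\{h_y:y\in\mathcal X\}$. By (6), every score in $F$ has mean below $1/2$ on every cluster. On the other hand, $\tau_y\ge n$ whenever the walk from $y$ avoids $R$ at times $0,\dots,n-1$. By stationarity,
$$\mu f\ge\frac1N\sum_yh_y(y)\ge1-\frac{n|R|}N\ge\frac34 .$$
Hence $\operatorname{gap}(\sigma,F)\ge1/4$. ∎

**Corollary 5.5.** For the upper bound, apply Theorem 5.3(2) with $n=\lceil8\log J/\log\log J\rceil$ and $\eta=1/\log J$. This uses $O(J\log^2J\log\log J)$ clusters, which is at most $J\log^cJ$ for large $J$.

For the lower bound, apply Theorem 5.4 with $D=n^{4\lceil c\rceil}$ and $n$ large. Then $\log J=\Theta_c(n\log n)$, so $\sqrt D\ge\log^cJ$ and $n=\Theta_c(\log J/\log\log J)$. Finally,
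$$\alpha(J)\ge\Big(\frac14-\frac{36}{\log J}\Big)\frac n3 .\qquad∎$$

## Appendix E. Proofs of Theorem 5.6 and Proposition 5.7

**Theorem 5.6.** Consider the run without the stopping rule. Actions depend on the current query only through its cluster. So the observations of each pair $(j,k)$ are i.i.d., with the cluster-averaged means.

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ all empirical means stay within $e_{jk}$ of the true ones. On this event the optimistic LP has value at least $U_\sigma(\rho)$. Let $\bar e_t$ be the conditional mean of $\min(1,2e_{jk})$ for the pair played in round $t$, counting zero for the null action. Then round $t$ has conditional mean reward at least $U_\sigma(\rho)-\bar e_t$ and conditional mean cost at most $\rho+\bar e_t$.

By Cauchy–Schwarz, the realized radii sum to at most $3\sqrt{MKT\log(4MKT)}$. Apply Azuma's inequality to the rewards, the costs and the clipped radii. We obtain $E=O(\sqrt{MKT\log(MKT)})$ such that, with probability $1-O(1/T)$, for every $t\le T$ the first $t$ rounds earn at least $tU_\sigma(\rho)-E$ and cost at most $t\rho+E$.

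On this event, the stopping rule removes at most $1+(E+1)/\rho$ rounds. The expected reward is therefore at least $TU_\sigma(\rho)-O(E/\rho)$. Combine this with Lemma 3.1(1) and Theorem 5.3(1), where $M=O(J\log T)$. Each cost is at most $1$, so the stopping rule enforces the budget. ∎

**Proposition 5.7, part 1.** Fix a menu and choose preimages $\theta_x$ with $\phi(\theta_x)=x$. The function $g_x=(s_x\circ\phi)/(1+\kappa)$ has a $1$-Lipschitz gradient of norm at most $1$. Put $\gamma_x=\nabla g_x(\theta_x)$ and $\psi_x=\gamma_x+2\theta_x$.

Apply Taylor's inequality at $\theta_x$ and at $\theta_y$, and then use $\langle u,v\rangle\le\|u+v\|^2/4$. This gives
$$\frac{\ell(y,x)+\ell(x,y)}{1+\kappa}\le\langle\gamma_y-\gamma_x,\theta_y-\theta_x\rangle+\|\theta_y-\theta_x\|^2\le\tfrac14\|\psi_y-\psi_x\|^2 .$$
The points $\psi_x$ lie in a ball of radius $3$ in $\mathbb R^d$. By the volume bound, that ball is covered by $J$ balls of radius $9J^{-1/d}$. Keep one score $s_x$ from each occupied ball. Every query then loses at most $81(1+\kappa)J^{-2/d}$.

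**Proposition 5.7, part 2.** Let $J=l^d$ for an integer $l$. Take a centered grid of $J$ points in $\mathbb R^d$ with spacing $\zeta=1/(l\sqrt d)$. Lift each grid point to two *twins* in $\mathbb R^{d+1}$, at heights $\pm\zeta/4$. Let $\mu$ be uniform on these $2J$ points.

A K-means cell with $i$ points has cost $\frac1i\sum_{\{x,y\}}\|x-y\|^2\ge(i-1)\zeta^2/8$. Equality holds only if every pair in the cell is a pair of twins. Summing over cells, the unique optimal partition into $J$ cells pairs the twins. On the menu $\{(1\pm x_{d+1})/2\}$, this partition has gap $\zeta/8$.

Applying part 1 to each of the two flat sheets gives $\delta_{2I}\le81I^{-2/d}$ for every $I$. Run Sampler I with $2I$ in place of $J$ and with $\eta=J^{-2}$. Choose $I=\Theta(J/\log J)$ small enough that at most $J$ clusters are used. Theorem 5.3 then gives $\Delta(\sigma)=\tilde O(J^{-2/d})$. ∎
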